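# The Cost of Reproducible Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a statistic over many sample splits makes it reproducible, and each split costs a model fit. We study how many fits are needed when the data are i.i.d., the held-out sets have a fixed size $n/k\ge2$, and the statistic averages a stable, symmetric score. Under the stability condition of Ritzwoller and Romano (2023), the worst-case expected residual variance of $k$-fold cross-splitting has order $1/(nk^2)$, a factor $k$ below their bound. For every budget $m$ between $k$ and half the number of splits, the minimax squared error in approximating the average over all splits has order $1/(nkmL)$, where $L$ is the least integer with $\binom nL\ge m$. In this range, repeated cross-splitting is thus rate-optimal exactly for budgets polynomial in $n$. We also prove a lower bound on reproducibility itself, with no target specified. It covers adaptive procedures that see the data only through fits and commute with shifts, run on independently ordered rows. Repeated cross-splitting matches it in order when $km\le n^{1-\epsilon}$ and $m\ge k$.

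**Keywords:** Sample-splitting, Reproducibility, Algorithmic Stability, Lower Bounds

**JEL:** C13, C15, C52

## 1. Introduction

A statistic computed from a random split of a data set changes when the split is redrawn. The usual remedy is to average over many splits. Each split requires a nuisance parameter to be re-estimated, and applications can require thousands of these fits. Could a better choice of splits, or a better way of combining them, avoid this expense?

Ritzwoller and Romano (2023), henceforth RR, average independent $k$-fold cross-splits until two runs are likely to agree within a tolerance $\xi$. For stable statistics, their variance bound suggests a cost of order $1/(n\xi^2)$ fits, whatever the value of $k$. Their analysis leaves open whether that bound is attained and whether another procedure could do better.

We answer both questions for i.i.d. data and symmetric statistics that average a stable score over a held-out set of fixed size $n/k$. In Section 2, we improve the variance bound by a factor of $k$. The new bound is sharp, so the worst-case cost does depend on the number of folds.

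In Section 3, we give two lower bounds. The first concerns arbitrary procedures that approximate the average over all splits. Together with a matching procedure, it determines the minimax error at every budget from one cross-split to half of all splits. No procedure improves on repeated cross-splitting by more than a constant factor until the budget is superpolynomial in $n$.

Two researchers might, however, agree with each other without approximating that average. They might report a median, or search adaptively for a distinguished split. Our second lower bound assumes no target. It shows that such strategies gain at most a logarithmic factor, provided that they see the data only through fits, commute with shifts, and have a budget below roughly the square root of the number of splits. Section 4 discusses implications and limitations. Proofs are in the appendices.

### 1.1 Related Literature

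Kumar et al. (2013), Austern and Zhou (2020), Bayle et al. (2020), and Zou et al. (2026) use stability to control the distance between cross-validation and a population risk. Our separation of stability into a risk part and a centered part comes from this literature. Nachum et al. (2025) give minimax lower bounds for the error of $k$-fold cross-validation as a risk estimate. We study the randomness that remains once the data are fixed, and we optimize over procedures.

Burman (1989), Arlot and Lerasle (2016), Fuchs and Krautenbacher (2016), and O'Connell and Speiser (2026) compare the variances of averages over designs chosen in advance. The last paper is the closest to Section 2. It gives an exact variance identity and finds split noise of order $n^{-2}$ under conditions that include negligible higher-order interactions. Under further conditions, it favors spending a budget on many folds. We permit interactions of every order, adaptive choices of splits, and nonlinear aggregation. Fava (2025) measures the reproducibility of $p$-values at a given number of splits. Luo and Barber (2024) prove black-box lower bounds for testing the performance of an algorithm.

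Several of our tools come from numerical integration. These include Gaussian average-case lower bounds (Traub et al., 1988), an inequality for Schur squares (Vybíral, 2020; Hinrichs et al., 2021), and control variates with Monte Carlo coefficients (An and Owen, 2001). The new steps are to realize the hard Gaussian fields as stable statistics of i.i.d. data, and to show that two adaptive runs cannot find nearby splits.

## 2. The Residual Randomness of Stable Statistics

The data $D=(D_i)_{i=1}^n$ are i.i.d. with a fixed atomless law $P$. Atomlessness is used only for lower bounds. Throughout, $n=kb$ for integers $k,b\ge2$. Let $\mathcal S$ collect the subsets of $[n]$ of size $b$, and write $\tilde s$ for the complement of $s$. We consider statistics

$$T(s,D)=\frac1b\sum_{i\in s}\psi\big(D_i,\hat\eta(D_{\tilde s})\big),$$

where $\hat\eta$ is deterministic and symmetric in its training sample and the scores have finite fourth moments. A *cross-split* $r=(s_1,\dots,s_k)$ is an ordered partition of $[n]$ into members of $\mathcal S$. For a uniformly random cross-split, define

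$$a(r,D)=\frac1k\sum_{j=1}^kT(s_j,D),\qquad \bar a(D)=\mathbb E[a(r,D)\mid D],\qquad v(D)=\operatorname{Var}(a(r,D)\mid D).$$

Thus $\bar a(D)$ is the average of $T(s,D)$ over $\mathcal S$. The constants in $\lesssim$ and $\asymp$, and all constants $C$, are universal.

### 2.1 Stability

Let $X\sim P$ be independent of $D$. For $s,s'\in\mathcal S$, put

$$\Delta=\psi(X,\hat\eta(D_{\tilde s}))-\psi(X,\hat\eta(D_{\tilde s'})).$$

**Definition 2.1.** The class $\mathcal C=\mathcal C(\gamma_r,\gamma_c)$ consists of the statistics for which, for all $s,s'$,

$$\|\mathbb E[\Delta\mid D]\|_4^2\le\gamma_r|s\setminus s'|\quad\text{and}\quad\|\Delta-\mathbb E[\Delta\mid D]\|_4^2\le\gamma_c|s\setminus s'|.$$

The parameter $\gamma_r$ measures how much replacing a training observation moves the expected score. The parameter $\gamma_c$ measures how much it moves the centered score. Our results depend on them through

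$$V=\gamma_c+b\gamma_r,$$

which we assume is positive. The sample stability condition of RR is $\|\Delta\|_4^2\lesssim|s\setminus s'|/n^2$. Up to constants, it is the case $\gamma_r=\gamma_c=n^{-2}$, in which $V\asymp1/(nk)$. The statistics in our lower bounds are bounded, so they also satisfy RR's split stability conditions.

### 2.2 Concentration

**Theorem 2.1.** *Every statistic in $\mathcal C$ satisfies $\mathbb E[v(D)]\le4(b-1)V/n$. Moreover,*

$$\sup_{\mathcal C}\mathbb E[v(D)]\asymp V/k.$$

Under sample stability, Markov's inequality gives $v(D)\lesssim(b-1)/(\delta n^2k)$ with probability at least $1-\delta$. The bound in Section 4.2 of RR is $(b-1)/(\delta n^2)$.

The gain can exceed $k$. For the sample mean of bounded data under squared error, one may take $\gamma_c\asymp n^{-2}$ and $\gamma_r\asymp n^{-3}$, and the gain is a factor of $n$. Whenever $b\gamma_r\lesssim\gamma_c$, our bound scales as $1/k$, which is the pattern RR observe in their applications.

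## 3. Limits to Reproducible Aggregation

A *procedure with budget $m$* evaluates $T(s,D)$ at no more than $m$ sets $s\in\mathcal S$ and reports a number $A$. Each set may depend on earlier answers and on a random seed. The procedure may inspect $D$ and may know $P$, $\gamma_r$, and $\gamma_c$. It has no other access to $(\psi,\hat\eta)$. Only fits are charged.

A procedure is *blind* if it uses $D$ only through the answers. It is *equivariant* if adding a constant to all answers leaves its queries unchanged and adds that constant to $A$. The sequential rule of RR has both properties. So do medians over splits (Chernozhukov et al., 2018) and averages over balanced designs (Shao, 1993).

### 3.1 Approximating the Complete Average

Let $\Phi$ be the standard normal distribution function, and define

$$L(m)=\min\Big\{\ell\ge1:\binom n\ell\ge m\Big\}.$$

**Theorem 3.1.** *Suppose that $k\le m\le\frac12\binom nb$.*

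*(i) There is a blind, equivariant procedure with budget $m$ such that, throughout $\mathcal C$,*

$$\mathbb E[A\mid D]=\bar a(D)\quad\text{and}\quad\mathbb E(A-\bar a(D))^2\lesssim\frac V{mL(m)}.$$

*(ii) For every procedure with budget $m$ and every $\xi>0$,*

$$\sup_{\mathcal C}\,\mathbb P\{|A-\bar a(D)|\ge\xi\}\ge2\Phi\Big(-C\xi\sqrt{mL(m)/V}\Big).$$

*In particular, the minimax mean squared error has order $V/(mL(m))$.*

Repeated cross-splitting has worst-case error of order $V/m$, by Theorem 2.1. It can therefore be improved by a factor of order $L(m)$, and no more. This factor is at most $1+\log_2m$, and it stays bounded exactly when $m$ is bounded by a polynomial in $n$.

To see where $L(m)$ comes from, view $T(s,D)$ as a polynomial in the indicators $1\{i\in s\}$. With $m$ fits, one can learn and remove its components up to a degree of order $L(m)$. Stability limits the components above degree $\ell$ to variance of order $V/\ell$. The lower bound uses statistics that place this much variance just beyond the degrees that can be learned.

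### 3.2 Reproducibility

We now drop the target. Two researchers receive the same data, with the rows in independent, uniformly random orders. Each runs the procedure, and they obtain $A$ and $A'$. Their seeds are independent of the data and the orders, and may be equal. For procedures that draw splits uniformly with independent seeds, this is the experiment by which RR define reproducibility.

Put

$$J(m)=\frac{\log(nm)}{\log\big(2+b/(m\log n)\big)}.$$

**Theorem 3.2.** *Suppose that $2m^2\le\binom nb$. For every blind, equivariant procedure with budget $m\ge1$ and every $\xi>0$,*

$$\sup_{\mathcal C}\,\mathbb P\{|A-A'|\ge\xi\}\ge\Phi\Big(-C\xi\sqrt{mJ(m)/V}\Big).$$

Neither restriction on the procedure can be removed. A procedure that sorts the rows and uses one fixed split is exactly reproducible, as is one that always reports zero.

We always have $J(m)\lesssim\log(nm)$. If $km\le n^{1-\epsilon}$, then $J(m)$ is bounded by a constant depending only on $\epsilon$.

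RR require that $\mathbb P\{|A-A'|\ge\xi\mid D\}\le\beta$. Under the conditions of Theorem 3.2, meeting this requirement throughout $\mathcal C$ with $\beta<1/2$, even on average over $D$, forces

$$mJ(m)\gtrsim z_{1-\beta}^2\,V/\xi^2,$$

where $z_{1-\beta}=\Phi^{-1}(1-\beta)$. Conversely, by Theorem 2.1 and Chebyshev's inequality, $g$ independent cross-splits meet the averaged requirement once $gk\ge8V/(\beta\xi^2)$.

Both lower bounds extend to sequential rules by truncation. If a rule exceeds $m$ fits with probability at most $\alpha$ throughout $\mathcal C$, subtract $\alpha$ from the bound in Theorem 3.1(ii) and $2\alpha$ from the bound in Theorem 3.2. When $b\gamma_r\ge\gamma_c$, as under sample stability, the scores of our hard statistics do not depend on the held-out observation. The bounds then hold even if each fit returns all $b$ scores.

## 4. Implications for Practice

With a fixed number of folds, the cost of order $\xi^{-2}$ is essentially unavoidable. At polynomial budgets, no procedure approximates the complete average at a better worst-case rate than repeated cross-splitting. A faster method must use more than the stability in Definition 2.1.

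The number of folds can matter a great deal. Suppose that sample stability holds at each training size under consideration, and that $k\le m\le n/2$, so that every observation can be held out. The minimax error is then of order $1/(nkm)$. Subject to divisibility, it is smallest at $k=m$, where it has order $1/(nm^2)$. In this range, a tolerance of $\epsilon/\sqrt n$ costs order $\epsilon^{-2}$ fits with a fixed number of folds, but only order $\epsilon^{-1}$ fits with a single fine partition. The saving disappears when $b\gamma_r\lesssim\gamma_c$. Changing $k$ also changes $\bar a(D)$ and may affect the validity of subsequent inference.

These are worst-case statements with unoptimized constants. They do not address procedures that mix held-out sizes under assumptions linking different training sizes. For larger budgets, we have also not closed the gap, at most logarithmic, between $J(m)$ and $L(m)$.

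## Appendix A. Proofs of the Upper Bounds

### A.1 Preliminaries

Write $t=n-b\ge n/2$. We use the following standard facts about the Johnson scheme (Delsarte, 1973; Diaconis and Shahshahani, 1987).

The real functions on $\mathcal S$ decompose into orthogonal, permutation-invariant subspaces $U_0,\dots,U_b$. The space $U_0$ consists of the constants, and $U_1$ of the functions $\sum_{i\in s}c_i$ with $\sum_{i=1}^nc_i=0$. For $\ell\ge1$,

$$d_\ell=\dim U_\ell=\binom n\ell-\binom n{\ell-1}\ge\frac1n\binom n\ell.$$

The *swap walk* exchanges a uniform element of $s$ with a uniform element of $\tilde s$. It acts on $U_\ell$ as multiplication by $1-\lambda_\ell$, where

$$\lambda_\ell=\frac{\ell(n+1-\ell)}{bt}\le\frac{2\ell}b.$$

Finally, the orthogonal projections $E_\ell$ onto the $U_\ell$ form a basis for the matrices whose entries depend only on $|s\cap s'|$.

We also need the inequality

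$$\binom n{4\ell+1}\ge8n\ell\binom n\ell\qquad\text{for }1\le\ell\le n/32.\tag{A.1}$$

For $\ell\le i\le4\ell$, the ratio $(n-i)/(i+1)$ is at least $n/(6\ell)\ge5$. The product of these $3\ell+1$ ratios is at least $125^\ell n/(6\ell)\ge8n\ell$, which gives (A.1).

### A.2 Proof of Theorem 2.1

Fix $D$. Let $T_\ell$ be the component of $T(\cdot,D)$ in $U_\ell$, and put $a_\ell(r)=k^{-1}\sum_jT_\ell(s_j)$. Then $a_0=\bar a(D)$ and $a_1=0$. Let $\|\cdot\|$ denote the $L^2$ norm under a uniform cross-split. We show that

$$\mathbb E\sum_{\ell=1}^b\ell\,\|a_\ell\|^2\le\frac{8(b-1)V}n\le\frac{8V}k.\tag{A.2}$$

Like RR, we perturb the cross-split by a transposition. Let $\tau$ be a uniform transposition of $[n]$. It moves a given $s$ with probability $bt/\binom n2$, and then performs a step of the swap walk. Hence, for any $h\in U_\ell$, the function $r\mapsto\sum_jh(s_j)$ lies in the eigenspace of the reversible chain $r\mapsto\tau r$ with eigenvalue $1-\ell(n+1-\ell)/\binom n2$.

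These eigenvalues are distinct, so functions arising from different levels are orthogonal. Since $\ell(n+1-\ell)/\binom n2\ge\ell/n$,

$$\sum_\ell\ell\,\|a_\ell\|^2\le\frac n2\,\mathbb E\big[(a(r,D)-a(\tau r,D))^2\mid D\big].\tag{A.3}$$

Now fix $r$ and $\tau$, and take expectations over $D$. The difference in (A.3) vanishes unless $\tau$ exchanges members of two different folds. In that case, $n$ times the difference is a sum of four terms.

Two terms collect the changes in the scores of the $b-1$ observations that stay in each affected fold. Given all other observations, the $b-1$ changes are i.i.d., and each is a copy of $\Delta$ with $|s\setminus s'|=1$. Each such term has second moment at most

$$(b-1)^2\gamma_r+(b-1)\gamma_c\le(b-1)V.$$

The other two terms are the changes in the scores of the exchanged observations. Each is a copy of $\Delta$ with $|s\setminus s'|=b-1$, and so has second moment at most $(b-1)(\gamma_r+\gamma_c)\le(b-1)V$.

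Minkowski's inequality gives $\mathbb E(a(r,D)-a(\tau r,D))^2\le16(b-1)V/n^2$, which proves (A.2). As $v(D)=\sum_{\ell\ge2}\|a_\ell\|^2$, the upper bound in the theorem follows. The lower bound follows from Theorem 3.1(ii) with $m=k$, which is proved independently in Appendix B. ∎

### A.3 Proof of Theorem 3.1(i)

Write $L=L(m)$, and note that $L\le b$. If $L<16$, average $\lfloor m/k\rfloor$ independent cross-splits and apply (A.2).

Otherwise, put $\ell=\lfloor L/16\rfloor\le n/32$. Let $\mathcal H$ be the space of functions $r\mapsto\sum_jh(s_j)$ with $h\in U_1\oplus\dots\oplus U_\ell$, and let $d$ be its dimension. Since $4\ell+1<L$, inequality (A.1) gives

$$d\le\binom n\ell\le\frac m{8n\ell}.$$

Set $g=\lfloor m/(3k)\rfloor\ge m/(6k)$, so that $d/g\le1/\ell$.

Let $\kappa$ be the reproducing kernel of $\mathcal H$. Permutations preserve $\mathcal H$ and act transitively on cross-splits. Therefore $\|\kappa(r,\cdot)\|^2=\kappa(r,r)=d$ for every $r$. Draw $3g$ independent cross-splits $r_i,r_i',r_i''$, and compute

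$$\hat h=\frac1g\sum_{i=1}^g\big(a(r_i,D)-a(r_i',D)\big)\kappa(r_i,\cdot),\qquad A=\frac1g\sum_{i=1}^g\big(a(r_i'',D)-\hat h(r_i'')\big).$$

This procedure is blind and equivariant, and it uses at most $m$ fits. Members of $\mathcal H$ have mean zero, so $\mathbb E[A\mid D]=\bar a(D)$.

Given $D$, each summand of $\hat h$ has mean $a_1+\dots+a_\ell$, which is the projection of $a$ on $\mathcal H$. Its expected squared norm is $2d\,v(D)$. Consequently,

$$\operatorname{Var}(A\mid D)\le\frac1g\Big(\sum_{i>\ell}\|a_i\|^2+\frac{2d}g\,v(D)\Big).$$

By (A.2), the expectation of the right side is at most $24V/(gk\ell)\lesssim V/(mL)$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Three Lemmas

Write $\circ$ for the entrywise product and $\succeq$ for the positive semidefinite order. For $\rho\in[0,1)$, let $K_\rho(s,s')=\rho^{|s\setminus s'|}$, so that $K_0=I$. Define

$$O(s,s')=\begin{cases}1,&b\gamma_r\ge\gamma_c,\\ |s\cap s'|/b,&b\gamma_r<\gamma_c.\end{cases}$$

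Both matrices are positive semidefinite, as the next proof exhibits them as multiples of second-moment matrices. The construction uses random features, in the sense of Rahimi and Recht (2007).

**Lemma B.1.** *Let $\alpha\ge0$ and $0\le\omega\le1/(1-\rho)$, and put $\sigma^2=V/(72b)$. Let $f$ be a centered Gaussian field on $\mathcal S$, independent of $D$, with covariance*

$$\Sigma=\alpha\mathbf 1\mathbf 1^\top+\omega\,O\circ K_\rho+I.$$

*There is a sequence of random bounded statistics, drawn independently of $D$, that belong to $\mathcal C$ with probability tending to one and for which $(D,T(\cdot,D))$ converges to $(D,\sigma f)$ in total variation.*

*Proof.* As $P$ is atomless, there are functions $z_1,\dots,z_N$ with values $\pm1$ that are independent under $P$ and have mean $\sqrt\rho$. If $b\gamma_r\ge\gamma_c$, set $u_l\equiv1$ and $\gamma=V/(2b)\le\gamma_r$. Otherwise, let $u_1,\dots,u_N$ be further independent sign functions with mean zero, and set $\gamma=V/2\le\gamma_c$. With independent standard normal coefficients $G_l$, define

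$$Z_l(s)=\prod_{i\in\tilde s}z_l(D_i),\qquad W_\rho(x,s)=N^{-1/2}\sum_{l=1}^NG_l\,u_l(x)Z_l(s).$$

Construct $W_0'$ in the same way with $\rho=0$, using new coefficients and functions. With one more standard normal $G_0$, take

$$\psi(x,\hat\eta(D_{\tilde s}))=\sigma\sqrt\alpha\,G_0+\frac{\sqrt\gamma}6\big(\sqrt\omega\,W_\rho(x,s)+W_0'(x,s)\big).$$

For fixed coefficients, this is a bounded, deterministic score that is symmetric in the training sample.

To check stability, let $q=|s\setminus s'|\ge1$. The variables $Y_l=u_l(X)(Z_l(s)-Z_l(s'))$ are i.i.d. and centered, with

$$\mathbb EY_l^2=2(1-\rho^q)\le2q(1-\rho),\qquad\mathbb EY_l^4=4\,\mathbb EY_l^2.$$

Suppose that $N(1-\rho)\ge1$ and $N^{-1}\sum_lG_l^4\le4$. This holds with probability tending to one as $N\to\infty$. Expanding the fourth power, with the coefficients fixed, gives

$$\|W_\rho(X,s)-W_\rho(X,s')\|_4^4\le4\Big(12q^2(1-\rho)^2+\frac{8q(1-\rho)}N\Big)\le81q^2(1-\rho)^2.$$

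The same calculation applies to $W_0'$. Hence $\|\Delta\|_4^2\le\gamma q$. In the first case $\Delta=\mathbb E[\Delta\mid D]$, and in the second $\mathbb E[\Delta\mid D]=0$. In both cases the statistic lies in $\mathcal C$.

Given $D$, the field $T(\cdot,D)$ is centered Gaussian. Its covariance is an average of $N$ bounded random matrices that are i.i.d. under the law of $D$. We have $\mathbb E[Z_l(s)Z_l(s')]=\rho^q$. The averages of $u_l(D_i)$ over $s$ and over $s'$ are independent of $Z_l$, and their expected product is $1$ in the first case and $|s\cap s'|/b^2$ in the second. The covariance therefore converges in probability to $\sigma^2\Sigma$. This limit is nonsingular, which yields convergence in total variation. ∎

By Lemma B.1, it suffices to prove each probability bound when $T(\cdot,D)=\sigma f$. In that model we may condition on $D$ and on the seeds, and so treat procedures as deterministic. We may also assume that each run makes exactly $m$ distinct queries.

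The next lemma is a standard observation (Traub et al., 1988).

**Lemma B.2.** *Suppose that a fixed number of linear functionals of a centered Gaussian vector are chosen sequentially from a finite family, each as a function of the earlier answers. Given the answers $y$, the vector has the same conditional law as if the chosen functionals had been fixed in advance. Let $\Gamma(y)$ be the covariance matrix of these fixed functionals. Where $\Gamma(y)$ is nonsingular, the density of the answers at $y$ is the $N(0,\Gamma(y))$ density at $y$.*

*Proof.* Call the vector $f$. For each fixed sequence $\Lambda$ of functionals, the event that $\Lambda$ is chosen equals $\{\Lambda f\in B_\Lambda\}$, where $B_\Lambda$ is the set of answer sequences that lead to $\Lambda$. This event is determined by $\Lambda f$, and on it $y=\Lambda f$. Both claims follow by partitioning over $\Lambda$. ∎

For $O\equiv1$, the following inequality is due to Vybíral (2020).

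**Lemma B.3.** *Let $M$ be positive semidefinite with constant diagonal $\mu$, and put $H=O\circ M\circ M$. For any $s_1,\dots,s_m\in\mathcal S$ and $w\in\mathbb R^m$,*

$$\sum_{e,e'}w_ew_{e'}H(s_e,s_{e'})\ge\frac{\mu^2}m\Big(\sum_ew_e\Big)^2.$$

*Proof.* Write $M(s_e,s_{e'})=\langle\phi_e,\phi_{e'}\rangle$. If $O\equiv1$, the left side is the squared Frobenius norm of $\sum_ew_e\phi_e\phi_e^\top$. This matrix has rank at most $m$ and trace $\mu\sum_ew_e$. Apply Cauchy–Schwarz to its eigenvalues.

Otherwise, $O(s,s')=b^{-1}\sum_i1\{i\in s\}1\{i\in s'\}$. Let $m_i$ be the number of sets $s_e$ containing $i$, and let $w^{(i)}$ be their total weight. Apply the first case for each $i$ with $m_i>0$. The left side is then at least

$$\frac{\mu^2}b\sum_i\frac{(w^{(i)})^2}{m_i}\ge\frac{\mu^2}b\cdot\frac{(b\sum_ew_e)^2}{bm}.\qquad∎$$

### B.2 Proof of Theorem 3.1(ii)

Write $L=L(m)$, and let $\bar f$ be the average of $f$ over $\mathcal S$. We choose $\Sigma$ so that, for all queries and weights,

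$$\operatorname{Var}\Big(\bar f-\sum_{e=1}^mw_ef(s_e)\Big)\gtrsim\frac b{mL}.\tag{B.1}$$

This suffices. By Lemma B.2, the target $\sigma\bar f$ is then conditionally Gaussian given the answers, with variance $\gtrsim V/(mL)$. A Gaussian variable with standard deviation $\varsigma$ lies at distance at least $\xi$ from any given point with probability at least $2\Phi(-\xi/\varsigma)$.

Put $\bar w=\sum_ew_e$. Let $H$ be as in Lemma B.3, with entries depending only on $|s\cap s'|$ and with average entry $\delta\ge0$. Under covariance $H$, the variance in (B.1) is

$$\sum_{e,e'}w_ew_{e'}H(s_e,s_{e'})-2\delta\bar w+\delta\ \ge\ \bar w^2\Big(\frac{\mu^2}m-\delta\Big).\tag{B.2}$$

Under covariance $\mathbf 1\mathbf 1^\top$, it is $(1-\bar w)^2$.

*Case 1: $16L>b$.* Take $\alpha=1$, $\omega=0$, and $M=H=I$. Then $\delta=1/\binom nb\le1/(2m)$. The variance is at least

$$(1-\bar w)^2+\frac{\bar w^2}{2m}\ge\frac1{2m+1}\gtrsim\frac b{mL}.$$

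*Case 2: $16L\le b$.* Put $\varepsilon=16L/b$, $\rho=(1-\varepsilon)^2$, and $\alpha=\omega=1/(2\varepsilon)$. Expand

$$K_{1-\varepsilon}=\sum_{\ell=0}^bp_\ell Q_\ell,\qquad Q_\ell=\frac{|\mathcal S|}{d_\ell}E_\ell.$$

Each $Q_\ell$ has unit diagonal, so $(p_\ell)$ is a probability distribution. We show that it puts at least half of its mass above $4L$.

Let $q_i$ be the distance $|s\setminus s'|$ between the start and the end of $i$ steps of the swap walk. Then

$$\sum_\ell p_\ell(1-\lambda_\ell)^i=\mathbb E(1-\varepsilon)^{q_i}.$$

Here $q_1=1$. The distance $q_2$ equals $0$ with probability $1/(bt)$, equals $1$ with probability $(n-2)/(bt)$, and otherwise equals $2$. Under $(p_\ell)$, the eigenvalue $\lambda_\ell$ therefore has mean $\varepsilon$ and variance

$$\mathbb E(1-\varepsilon)^{q_2}-(1-\varepsilon)^2\le\frac{n\varepsilon}{bt}\le\frac{2\varepsilon}b.$$

If $\ell\le4L$, then $\lambda_\ell\le\varepsilon/2$. Chebyshev's inequality gives $\sum_{\ell\le4L}p_\ell\le8/(\varepsilon b)\le1/2$.

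Let $M=\sum_{\ell>4L}p_\ell Q_\ell$, whose diagonal is $\mu\ge1/2$. Schur's product theorem gives

$$K_\rho-M\circ M=(K_{1-\varepsilon}-M)\circ(K_{1-\varepsilon}+M)\succeq0,$$

and hence $O\circ K_\rho\succeq H$. For $4L<\ell\le b$, inequality (A.1) gives $d_\ell\ge n^{-1}\binom n{4L+1}\ge8m$. Since the entries of $O$ lie in $[0,1]$,

$$\delta\le\frac{\|M\|_F^2}{|\mathcal S|^2}=\sum_{\ell>4L}\frac{p_\ell^2}{d_\ell}\le\frac1{8m}.$$

By (B.2), the variance is at least $\omega\{(1-\bar w)^2+\bar w^2/(8m)\}\ge\omega/(8m+1)$. As $\omega=b/(32L)$, this proves (B.1). ∎

### B.3 Proof of Theorem 3.2

Let $\pi,\pi'$ be the two row orders. A query $s$ is answered at $\pi(s)$ in the first run and at $\pi'(s)$ in the second. Denote the sets at which $f$ is actually evaluated by $s_1,\dots,s_m$ and $s_1',\dots,s_m'$. Define

$$x(s,s')=1-\frac n{bt}|s\setminus s'|.$$

This is the inner product of the centered indicator vectors of $s$ and $s'$, scaled to unit length. For fixed $s$ and uniform $s'$, Hoeffding's (1963) inequality for sampling without replacement gives

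$$\mathbb P\{|x(s,s')|>x_0\}\le2e^{-bx_0^2/2}.\tag{B.3}$$

**Step 1: Choice of field.** Put $R=b/(m\log n)$, and set

$$(x_0,j)=\begin{cases}\big(R^{-1/4},\ \lceil2\log(nm)/\log R\rceil\big),&R\ge144,\\ \big(1/2,\ \lceil32\log(nm)\rceil\big),&R<144.\end{cases}$$

In both cases, $j\lesssim J(m)$ and $x_0^{2j}\le1/(nm)$. Take $\alpha=0$.

If $j\le b$, take $\rho=e^{-2jn/(bt)}$ and $\omega=b/(4j)\le1/(1-\rho)$. Then $K_\rho=e^{-2j(1-x)}$ entrywise. Call two sets *close* if $|x(s,s')|>x_0$.

If $j>b$, take $\omega=0$, and call two sets close only if they are equal.

Let $\mathcal F$ be the event that no $s_e$ is close to any $s'_{e'}$. Steps 2 and 3 show that $\mathbb P(\mathcal F)\ge1/2$.

**Step 2: Separation when $j\le b$ and $R\ge144$.** The idea is that the answers carry too little information to align the two orders. Each $f(s)$ has variance at most $n$, so

$$\mathbb P\{\max_s|f(s)|>2n\}\le2^{n+1}e^{-2n}\le1/4.$$

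Perform the first run and then the second. Consider the event that $s'_e$ is the first query of the second run that is close to a query of the first, and that the preceding $m+e-1$ values of $f$ lie in $[-2n,2n]$.

On this event, the preceding queries are distinct, so their covariance matrix dominates $I$. By Lemma B.2, the density of their values $y$, given $(\pi,\pi')$, is at most one. For each fixed $y$, the queries in each researcher's own labels are fixed. Averaging over $\pi'$ then makes $s'_e$ uniform, and (B.3) applies.

By Fubini's theorem, the event has probability at most $(4n)^{2m}\cdot2me^{-bx_0^2/2}$. Now $bx_0^2=\sqrt R\,m\log n\ge12m\log n$. Summing over $e$, and using $n\ge4$, gives

$$\mathbb P(\mathcal F^c)\le\frac14+2m^2(4n)^{2m}n^{-6m}\le\frac14+n^{-m}\le\frac12.$$

**Step 3: Separation in the remaining cases.** Let $\Gamma$ be the covariance matrix of the $2m$ queried values, and let $\Gamma_0\succeq I$ be its block-diagonal part, with one block for each run. On $\mathcal F$, every entry of $\Gamma-\Gamma_0$ has magnitude at most $\omega e^{-j}$. Put $\theta=m\omega e^{-j}$, which is at most $1/(100m)$. On $\mathcal F$,

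$$(1-\theta)\Gamma_0\preceq\Gamma\preceq(1+\theta)\Gamma_0.$$

The $N(0,\Gamma)$ density is therefore at least $((1-\theta)/(1+\theta))^m\ge0.98$ times the $N(0,(1-\theta)\Gamma_0)$ density.

Let $\mathbb P_0$ describe the experiment in which the two runs query independent fields, each with covariance $(1-\theta)\Sigma$. Lemma B.2, applied given $(\pi,\pi')$, yields $\mathbb P(\mathcal F)\ge0.98\,\mathbb P_0(\mathcal F)$.

The law of each field is invariant under permutations. Under $\mathbb P_0$, the second researcher's answers are thus independent of $\pi'$, and each $s'_e$ is uniform and independent of the first run. If $j\le b$, then (B.3) gives

$$\mathbb P_0(\mathcal F^c)\le2m^2e^{-j/8}\le2m^2(nm)^{-4}\le0.01.$$

If $j>b$, then $\theta=0$, the two densities agree on $\mathcal F$, and

$$\mathbb P(\mathcal F)=\mathbb P_0(\mathcal F)\ge1-m^2\Big/\binom nb\ge\frac12.$$

**Step 4: Separated runs disagree.** Condition on $(\pi,\pi')$ and on all within-run differences $f(s_e)-f(s_1)$ and $f(s'_e)-f(s'_1)$. By equivariance, these differences determine the queries sequentially, and hence determine $\mathcal F$. They also determine $A-\sigma f(s_1)$ and $A'-\sigma f(s_1')$. By Lemma B.2, $(A-A')/\sigma$ is conditionally Gaussian with variance

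$$\min_{\sum w_e=\sum w'_e=1}\operatorname{Var}\Big(\sum_ew_ef(s_e)-\sum_ew'_ef(s'_e)\Big),\tag{B.4}$$

where the queries are treated as fixed. We bound (B.4) on $\mathcal F$. If $j>b$, it equals $2/m\ge b/(jm)$.

If $j\le b$, define, entrywise,

$$M=\sum_{i\ge j}e^{-j}\frac{j^i}{i!}x^i.$$

Every entrywise power of $x$ is positive semidefinite, so $e^{-j(1-x)}\succeq M\succeq0$. As in Section B.2, it follows that $O\circ K_\rho\succeq H=O\circ M\circ M$. The diagonal of $M$ is $\mu=\mathbb P\{\operatorname{Poisson}(j)\ge j\}$, and $\mu\gtrsim1$ by the central limit theorem.

On $\mathcal F$, the entries of $H$ between the two runs have magnitude at most $x_0^{2j}\le1/(nm)$. Their contribution to the quadratic form of $\omega H+I$ has magnitude at most

$$\frac{2\omega}{nm}\|w\|_1\|w'\|_1\le\|w\|_2^2+\|w'\|_2^2.$$

The right side is exactly the contribution of $I$. Applying Lemma B.3 to each run, we find that (B.4) is at least $2\omega\mu^2/m\gtrsim b/(jm)$.

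Thus, on an event of probability at least $1/2$, the difference $A-A'$ is conditionally Gaussian with variance $\gtrsim V/(mJ(m))$. The Gaussian tail bound used in Section B.2 completes the proof. ∎
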